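# A Short Proof of Consistency for Margin-Based Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pedregosa, Bach and Gramfort state that margin-based ordinal regression over ordered decision functions is Fisher consistent for every V-shaped loss, provided the underlying convex function has a negative derivative at zero. We prove this theorem with one perturbation and one convexity inequality. The proof compares a surrogate minimizer directly with an arbitrary classifier. It needs no conditional risks, Bayes predictor, Lagrange multipliers or results on binary classification. It covers coordinates equal to zero, and it applies unchanged to losses that are not V-shaped.

## 1 Introduction

Ordinal regression concerns labels that are finite in number and ordered, such as grades or stages of a disease. Let $(X,Y)$ have distribution $P$ on $\mathcal X\times\{1,\dots,k\}$, where $\mathcal X$ is a measurable space, and let $\ell(y,j)\ge 0$ be the cost of predicting $j$ when the label is $y$. A *classifier* is a measurable map $h:\mathcal X\to\{1,\dots,k\}$, and its *risk* is

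$$\mathcal R_\ell(h)=\mathbb E\,\ell(Y,h(X)).$$

Practical methods minimize instead the risk $\mathcal R_\psi(\mathbf g)=\mathbb E\,\psi(Y,\mathbf g(X))$ of a convex *surrogate* $\psi$, and then convert the vector $\mathbf g(x)$ into a label. Fisher consistency asks that exact minimizers of $\mathcal R_\psi$ yield classifiers of minimal risk.

The most general consistency result of Pedregosa, Bach and Gramfort [8, Theorem 6] asserts this property for the margin-based surrogates, a family that contains support vector ordinal regression and ORBoost. Our purpose is to give it a short and complete proof. Their separate results on regression-based surrogates and proportional odds are not treated here.

Section 2 defines the surrogates. Section 3 explains where the difficulty lies, proves the theorem, and compares the proof with earlier ones.

### 1.1 Related work

The derivative condition at zero comes from the work of Bartlett, Jordan and McAuliffe [2] on binary classification. The argument in [8] sums Karush–Kuhn–Tucker (KKT) conditions over blocks of equal coordinates. The journal version [9] characterizes consistency for a class of admissible losses, working with conditional risks. For the absolute error, the problem splits into binary problems, which also gives excess risk bounds [7, 9].

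The ingredients of our proof are classical. Writing an ordinal loss as a sum of its forward differences is the basis of the reduction of Li and Lin [6], and is also used in [8]. Shifting a block of consecutive coordinates is a standard variation in isotonic regression [1], and is the primal counterpart of summing KKT conditions.

The closest idea is the threshold theorem of Hochbaum and Queyranne [4]: under order constraints, the level sets of a minimizer of a separable convex function solve a linear problem whose weights are derivatives. Jordan, Mühlemann and Ziegel [5] develop a related level-set description of isotonic regression. Our contribution is to observe that at level zero this linear problem is the minimization of $\mathcal R_\ell$ itself, and to carry out the variation directly on the full risk. No result from these works is assumed below.

**Notation.** Vectors are in boldface. The bracket $[Q]$ equals $1$ if the statement $Q$ holds and $0$ otherwise. For $1\le i<k$ we put $\Delta\ell(y,i)=\ell(y,i+1)-\ell(y,i)$.

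## 2 Ordinal regression models

A *partial-threshold decision function* is a measurable map $\mathbf g:\mathcal X\to\mathbb R^{k-1}$ with $g_1\le\dots\le g_{k-1}$. It is *threshold-based* if moreover $g_i(x)=\theta_i-f(x)$ for a real function $f$ and constants $\theta_1\le\dots\le\theta_{k-1}$. Labels are predicted by

$$\operatorname{pred}(\boldsymbol\alpha)=1+\sum_{i=1}^{k-1}[\alpha_i<0].$$

Given $\phi:\mathbb R\to\mathbb R_+$, the *margin-based surrogate* of $\ell$ is

$$\psi(y,\boldsymbol\alpha)=\sum_{i=1}^{k-1}\psi_{y,i}(\alpha_i),\qquad \psi_{y,i}(t)=|\Delta\ell(y,i)|\;\phi\big(t\operatorname{sign}\Delta\ell(y,i)\big). \tag{1}$$

The loss is *V-shaped* if $\Delta\ell(y,i)\le0$ for $i<y$ and $\Delta\ell(y,i)\ge0$ for $i\ge y$. In that case (1) takes the usual form

$$\psi(y,\boldsymbol\alpha)=-\sum_{i<y}\Delta\ell(y,i)\,\phi(-\alpha_i)+\sum_{i\ge y}\Delta\ell(y,i)\,\phi(\alpha_i).$$

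The absolute error gives the all-threshold surrogate, and the zero-one loss gives the immediate-threshold surrogate [10]. With the hinge function, these are the two formulations of Chu and Keerthi [3].

This surrogate is denoted $\psi^\ell_{\mathcal M}$ in [8], and $\psi^\ell_{\mathcal C}$ in the statement of its Theorem 6. The formulas printed there contain sign and index slips; for instance, the weights of the surrogate come out non-positive. We follow the orientation of the journal version [9]. The two versions also treat zero coordinates differently, and our theorem covers both choices.

## 3 Consistency of Surrogate Loss Functions

**Definition (Consistency).** The surrogate $\psi$ is *consistent* with respect to $\ell$ over a class $\mathcal F$ if, for every $P$, every minimizer $\mathbf g$ of $\mathcal R_\psi$ over $\mathcal F$ satisfies $\mathcal R_\ell(\operatorname{pred}\circ\,\mathbf g)\le\mathcal R_\ell(h)$ for all classifiers $h$.

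### 3.1 Difficulty of consistency under the order constraint

One example rules out three natural shortcuts. It is not needed for the proof. Let $\mathcal X$ be a single point, let $\ell$ be the zero-one loss with $k=3$, and give the labels probabilities $(\eta_1,\eta_2,\eta_3)=(\frac25,\frac15,\frac25)$. Label $2$ is the only suboptimal prediction, and

$$\mathcal R_\psi(\boldsymbol\alpha)=\tfrac25\big(\phi(\alpha_1)+\phi(-\alpha_2)\big)+\tfrac15\big(\phi(-\alpha_1)+\phi(\alpha_2)\big).$$

*The coordinates cannot be optimized separately.* For $\phi(t)=e^{-t}$, the unconstrained minimizer is $(\frac12\log2,-\frac12\log2)$, which predicts $2$.

*The optimal label cannot be found by counting comparisons of neighboring labels.* The formula of [8, Theorem 1] reads here $1+[\eta_2\ge\eta_1]+[\eta_3\ge\eta_2]=2$. That formula, on which the proof of [8, Theorem 6] relies, therefore fails for some V-shaped losses.

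*Consistency cannot be deduced from an excess risk bound.* For convex $\phi$ with $\phi'(0)<0$, the inequality $\phi(t)\ge\phi(0)+\phi'(0)t$ gives

$$\mathcal R_\psi(\boldsymbol\alpha)\ge\mathcal R_\psi(\mathbf 0)+\tfrac15|\phi'(0)|(\alpha_2-\alpha_1).$$

Hence $\mathbf 0$ is optimal among ordered vectors. As $\delta\downarrow0$, the surrogate risk of $(-\delta,\delta)$ tends to the optimum, yet each of these vectors predicts $2$.

### 3.2 Consistency of margin-based models

We use one property of a convex function $F:\mathbb R\to\mathbb R$:

$$F(t+s)-F(t)\le F(s)-F(0)\qquad\text{whenever } st\le0. \tag{2}$$

To see it, choose $\lambda\in[0,1]$ with $0=\lambda t+(1-\lambda)s$. Then $t+s=(1-\lambda)t+\lambda s$, and (2) is the sum of the two convexity inequalities.

**Theorem 1.** *Let $\phi:\mathbb R\to\mathbb R_+$ be convex and differentiable at zero, with $\phi'(0)<0$. For every loss $\ell$, and in particular every V-shaped loss, the surrogate (1) is consistent with respect to $\ell$ over partial-threshold decision functions. The same holds if $\operatorname{pred}$ is defined with $\alpha_i\le0$ in place of $\alpha_i<0$.*

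The idea is to take the coordinates that separate the predicted label from a competing label, and push them all slightly in the competitor's favor.

*Proof.* Let $\mathbf g$ be a minimizer, so that $\mathcal R_\psi(\mathbf g)\le\mathcal R_\psi(\mathbf 0)<\infty$. Let $r=\operatorname{pred}\circ\,\mathbf g$, and let $h$ be any classifier. We omit the argument $x$ and set $g_0=-\infty$, $g_k=+\infty$. For $1\le i<k$ and $\varepsilon>0$, define

$$d_i=[i<r]-[i<h],\qquad b_\varepsilon=[\,g_r-g_{r-1}\ge\varepsilon\,].$$

Under either prediction rule, $g_{r-1}\le0\le g_r$ and $g_{r-1}<g_r$. The first fact gives $d_ig_i\le0$, since $d_i\ge0$ for $i<r$ and $d_i\le0$ for $i\ge r$. The second gives $b_\varepsilon\to1$ pointwise as $\varepsilon\downarrow0$.

Since $-[i<h]$ is non-decreasing in $i$, the sequence $(d_i)$ can decrease only from index $r-1$ to index $r$, and by at most $1$. Thus $\mathbf g+\varepsilon b_\varepsilon\mathbf d$ is again a partial-threshold decision function. Minimality of $\mathbf g$, followed by (2) for the convex functions $\psi_{y,i}$, yields

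$$0\le\frac{\mathcal R_\psi(\mathbf g+\varepsilon b_\varepsilon\mathbf d)-\mathcal R_\psi(\mathbf g)}{\varepsilon}\le\mathbb E\left(b_\varepsilon\sum_{i=1}^{k-1}\frac{\psi_{Y,i}(\varepsilon d_i)-\psi_{Y,i}(0)}{\varepsilon}\right).$$

Let $\varepsilon\downarrow0$. By (1), $\psi_{y,i}'(0)=\phi'(0)\Delta\ell(y,i)$. Bounded convergence applies because $(Y,\mathbf d)$ takes finitely many values, and the resulting sum telescopes:

$$0\le\phi'(0)\;\mathbb E\sum_{i=1}^{k-1}d_i\,\Delta\ell(Y,i)=\phi'(0)\big(\mathcal R_\ell(r)-\mathcal R_\ell(h)\big).$$

As $\phi'(0)<0$, we conclude that $\mathcal R_\ell(r)\le\mathcal R_\ell(h)$. $\square$

The result for threshold-based functions in [8, Corollary 4] rests on the condition that the pointwise minimizer is itself threshold-based, and is stated for four choices of $\phi$. It now follows for every $\phi$ in Theorem 1, without computing any minimizer.

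**Corollary 1.** *Let $\phi$ be as in Theorem 1. Suppose there is a threshold-based $\mathbf g^*$ such that, for almost every $x$, the vector $\mathbf g^*(x)$ minimizes $\mathbb E(\psi(Y,\boldsymbol\alpha)\mid X=x)$ over ordered vectors $\boldsymbol\alpha$. Then every minimizer of $\mathcal R_\psi$ over threshold-based functions yields a classifier of minimal risk.*

*Proof.* Integrating over $x$ shows that $\mathbf g^*$ minimizes $\mathcal R_\psi$ over partial-threshold functions. A threshold-based minimizer $\mathbf g$ satisfies $\mathcal R_\psi(\mathbf g)\le\mathcal R_\psi(\mathbf g^*)$, so it too is a minimizer over that larger class. Theorem 1 applies. $\square$

As is known [2, 9], the condition at zero cannot be weakened. We include the argument for completeness.

**Proposition 1.** *Let $\phi:\mathbb R\to\mathbb R_+$ be convex. If (1), with the prediction rule of Section 2, is consistent for the zero-one loss with $k=2$, then $\phi$ is differentiable at zero and $\phi'(0)<0$.*

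*Proof.* Let $X$ be constant and let $p=P(Y=1)\in(0,\frac12)$. Consistency forces every minimizer of $A(t)=p\phi(t)+(1-p)\phi(-t)$ to be negative. Let $a\le c$ be the left and right derivatives of $\phi$ at zero. Those of $A$ are $pa-(1-p)c$ and $pc-(1-p)a$.

If $a<c$ or $a=c=0$, then $0$ minimizes $A$ for $p$ close to $\frac12$. If $a=c>0$, then $A(t)\to\infty$ as $|t|\to\infty$ and $A'(0)<0$, so $A$ has a positive minimizer. Only $a=c<0$ remains. $\square$

### 3.3 Relationship with earlier proofs

Table 1 lists the steps of the argument in [8] and what replaces them.

**Table 1:** Steps in the two proofs.

| Step in [8] | In Theorem 1 |
|---|---|
| Exchange infimum and expectation, and compute the conditional risk | Not needed |
| Derive a formula for the Bayes predictor | Not needed, since $h$ is arbitrary |
| Write KKT conditions and locate blocks by complementary slackness | One explicit direction $\mathbf d$ |
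| Use monotonicity of subdifferentials on each side of the Bayes label | Inequality (2), applied once |
| Conclude when the relevant coordinates are nonzero | No such restriction |

The journal version [9] also begins with a reduction to conditional risks, which it proves as a separate lemma. A proof through the level-set results of [4, 5] would need that reduction as well as those results. The reductions to binary classification in [7, 9] give quantitative bounds for the absolute error, but Section 3.1 shows that such bounds cannot extend to all V-shaped losses.

## 4 Conclusion

The derivative of the margin-based surrogate at the origin, in the direction that leads from one label to another, is proportional to the difference between their losses. Convexity transfers a decrease in that direction from the origin to any decision vector predicting the first label, and small steps preserve the order of its coordinates. A surrogate minimizer therefore admits no better classifier. The V-shape property serves only to identify (1) with the surrogates used in practice.
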